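# The Shortest Continuous Bifurcation Cascade of a Hierarchical Modern Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modern Hopfield network that stores hierarchically correlated patterns resolves finer groups of memories as its inverse temperature $\beta$ grows. We determine when this can happen without jumps, for unbiased networks whose Gram matrix is a regular hierarchy. The hierarchy must be binary, and an explicit recursion then gives a necessary and sufficient condition. With $K$ patterns, the ratio between the last and first bifurcation values of $\beta$ in any continuous cascade is at least $K^{\kappa_*}/11$, where $\kappa_*\in(0.097,0.125)$ is a universal constant. An explicit hierarchy achieves a ratio of at most $1.2\,K^{\kappa_*}$, so the exponent is sharp. We also solve the limit of infinitely many levels, for fixed branching number $b$ and a smooth increasing overlap profile of negative curvature, away from the top and bottom levels. The ground states converge to harmonic measures of a tree, and place a fraction $1/(b+1)$ of their weight outside the selected block. They change by first-order transitions, and a positive fraction of all levels carry attractors simultaneously.

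---

Modern Hopfield networks (MHNs) retrieve a memory by moving toward a softmax-weighted average of the stored patterns [1]. The same update describes attention, the denoising step of diffusion models [2], and a model of cell identity [3]. In the last two settings the sharpness $\beta$ of the softmax changes in time. It then matters whether the state can follow an attractor from the global average to a single memory, or whether it must jump on the way.

Schimmenti and Ciarchi [4] recently developed a bifurcation theory for MHNs and applied it to nested blocks of correlated patterns. By comparing trial states that are uniform on one block, they found that the selected level varies continuously in the continuum limit if an integrated overlap $I$ decreases with depth. This puts no lower bound on the range of $\beta$ that the cascade occupies. It also leaves open whether the equilibria themselves move continuously.

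Other work does not settle this question. Hierarchically correlated memories are a classical subject [5]. Cowsik and Sriram [6] study the stability of prototypes at all levels of a tree for binary neurons with polynomial activation, and Ref. [7] treats layered architectures. A hierarchy with a single level is the Curie–Weiss–Potts model, whose transition is continuous only for two states [8,9]. Parker, Dimitrov and Gedeon [10] test whether one symmetry-breaking branch in soft clustering is subcritical. We know of no earlier bound on the length of a whole cascade.

In this work, we give the exact continuity criterion for regular hierarchies and find, up to a constant factor, the shortest cascade that satisfies it. The couplings must decay geometrically, by an average factor of at least $\rho_*\in(1.07,1.09)$ per level in a deep hierarchy. Smooth overlap profiles of positive slope therefore never give a continuous cascade at large depth. We then determine what happens instead, using a sharp entropy inequality on the regular tree. All proofs are in the Supplementary Information.

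## I. Convex-dual formulation on a regular hierarchy

We use the setting of Ref. [4]. The $K$ patterns are arranged in nested blocks of levels $l=0,\dots,L$. Each block of level $l-1$ splits into $b_l\ge2$ blocks of size $N_l$, with $N_0=K$ and $N_L=1$. The Gram matrix has entries $G_{\mu\nu}=q_l$, where $l$ is the deepest level at which $\mu$ and $\nu$ share a block. We assume $q_0\ge0$ and $\Delta_l=q_l-q_{l-1}>0$, and call this a *regular hierarchy*. There is no bias. All norms are equal, so the standard and Euclidean MHNs coincide.

An *attractor* is a local maximizer on the simplex of

$$\Phi_\beta(w)=\tfrac12\,w^\top Gw+\beta^{-1}H(w),\qquad H(w)=-\sum_\mu w_\mu\log w_\mu ,$$

and a *ground state* is a global maximizer. The effective coupling of level $l$ is

$$a_l=\sum_{r\ge l}\frac{N_r}{N_l}\Delta_r=\Delta_l+\frac{a_{l+1}}{b_{l+1}},\qquad a_L=\Delta_L .$$

The integrated overlap of Ref. [4] is $I_l=a_{l+1}/b_{l+1}$.

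A *continuous cascade* is a continuous path $w(\beta)$, $0<\beta<\infty$, of attractors. Metastable attractors are allowed. Its bifurcation values are

$$\beta_l=\inf\{\beta:\ w(\beta)\text{ is nonconstant on some block of level }l-1\},\qquad 1\le l\le L .$$

The ratio $\beta_L/\beta_1$ measures the length of the cascade and does not depend on the normalization of $G$.

## II. An exact criterion for continuity

When a block splits in two, the quartic term of $\Phi_\beta$ along the unstable eigenvector is always stabilizing. However, the splitting block also draws weight from the rest of the hierarchy, and this feedback can make the pitchfork subcritical. A similar mechanism operates in compressible magnets [11].

The feedback can be computed one level at a time. Given a coupling $a$ and a triple $(m,P,s)$, let $y$ be the root in $(0,1/a)$ of

$$\log(P/y)=a(m-y),\tag{1}$$

which is unique if it exists. Put $\theta=(s+2a)y$. When $\theta<1$, define

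$$T_a(m,P,s)=\Big(m+y,\ \ 2\sqrt{Py},\ \ s+\frac a2+\frac{(s+a)^2y}{1-\theta}\Big).\tag{2}$$

Here $m$ and $y$ are the masses of a selected block and of its sibling, and $s$ measures the accumulated feedback.

**Theorem 1.** *An unbiased regular hierarchy has a continuous cascade if and only if both of the following hold.*

1. *All $b_l$ equal $2$.*
2. *For each $n=1,\dots,L-1$, start from $(2/a_{n+1},\,2/a_{n+1},\,a_{n+1}/4)$ and run (1)–(2) with the couplings $a_n,a_{n-1},\dots,a_1$. Then every root exists, $\theta\le1$ at the last step, and $\theta<1$ at all earlier steps.*

*In that case the attractor at every $\beta$ is unique up to the symmetries of the hierarchy.*

## III. The shortest continuous cascade

For self-similar couplings $a_l\propto\rho^{-l}$, the conditions of Theorem 1 reduce by scaling to conditions on a single orbit. Start from $(1,1,\frac12)$ and apply $T_{2\rho},T_{2\rho^2},T_{2\rho^3},\dots$. Say that $\rho$ *survives* if at every step the root exists and $\theta<1$. Define

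$$\rho_*=\min\{\rho\ge1:\ \rho\text{ survives}\},\qquad \kappa_*=\log_2\rho_* .$$

Our main result is that no choice of overlaps, self-similar or not, improves on this rate.

**Theorem 2.** *The minimum exists and $1.07<\rho_*<1.09$, so that $0.097<\kappa_*<0.125$.*

*(i) Every continuous cascade of an unbiased regular hierarchy with $K$ patterns satisfies*

$$\frac{\beta_L}{\beta_1}\ \ge\ \frac{a_1}{a_L}\ \ge\ \frac{K^{\kappa_*}}{11}.$$

*(ii) For every $L$, the binary hierarchy with $a_l=\rho_*^{-l}$ has a continuous cascade of ground states with $\beta_L/\beta_1\le1.2\,K^{\kappa_*}$.*

The overlaps in (ii) have $\Delta_l=\rho_*^{-l}(1-1/(2\rho_*))$ for $l<L$ and $\Delta_L=\rho_*^{-L}$. They can be rescaled to give patterns of unit norm.

Thus monotonicity of $I$ does not imply continuity of the equilibria. For a binary hierarchy with $a_l=\rho^{-l}$ and $1<\rho<\rho_*$, the sequence $I_l$ decreases geometrically, yet there is no continuous cascade when $L$ is large. Likewise, if $q_l=q(l/L)$ with $q'$ continuous and positive on $[0,1]$, then $a_1/a_L$ stays bounded. For large $L$ there is then no continuous cascade, whatever the branching numbers.

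## IV. The continuum limit

Let all $b_l=b$. We regard the blocks as vertices of the infinite $(b+1)$-regular tree. The *harmonic measure* $\omega_v$ is the law of the end reached by a non-backtracking random walk from the vertex $v$. If $v$ is a block of level $k$, the weight it gives to pattern $\mu$ is

$$\omega_v(\mu)=\frac{b}{b+1}\,b^{-(L-k)-2j(\mu)},\tag{3}$$

where $j(\mu)$ is the number of levels one must climb from $v$ to reach a block containing $\mu$. These weights sum to $1-b^{-k}/(b+1)$, and the remainder lies above the root. We write $D$ for relative entropy.

**Theorem 3.** *Fix $b\ge2$, $\eta\in(0,\frac12)$, and a nonnegative $q\in C^2[0,1]$ with $q'>0$ and $q''<0$. Let $q_l=q(l/L)$ and*

$$\beta=\frac{2L\log b}{q'(x/L)},\qquad \eta L\le x\le(1-\eta)L .$$

*The following hold as $L\to\infty$, uniformly in $x$.*

*(i) Every ground state $w$ has $D(w\|\omega_v)=O(1/L)$ for some block $v$, whose level $k$ satisfies*

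$$\Big|k-x-\frac{b}{b^2-1}\Big|\le\frac12+o(1).$$

*Its entropy is*

$$H(w)=(L-k)\log b+\log\frac{b+1}{b}+\frac{2b\log b}{b^2-1}+o(1).$$

*(ii) For every $r>0$ there is $\varepsilon>0$ such that, for large $L$, every block $v$ whose level is within $\varepsilon L$ of $x$ has an attractor $w$ with $D(w\|\omega_v)<r$.*

These profiles have decreasing $I_l$, and the rescaled level $k/L$ does become continuous in $\beta$, as Ref. [4] predicts. The state does not. Each change of level is a first-order transition, at which the entropy drops by $\log b+o(1)$ and the weights move by at least $(b-1)/(b+1)-o(1)$ in total variation. The uniform trial states are not asymptotically exact either: in a binary hierarchy, one third of the weight lies outside the selected block. Part (ii) shows that the discreteness remains visible after rescaling, since a whole interval of values of $k/L$ carries attractors. This resembles the pinning of a dislocation by a crystal lattice [12].

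The solution rests on a hidden symmetry. When $\beta\Delta_l=2\log b$ at every level, the dual functional no longer depends on where the tree is rooted. For a signed measure $f$ of total mass zero on the ends, let $\|f\|^2=\sum_ef(e)^2$, where $f(e)$ is the mass on either side of the edge $e$.

**Proposition 4.** *Let $b\ge2$. Let $w$ be a probability measure on the ends of the $(b+1)$-regular tree whose mass splits equally at all but finitely many vertices. Then*

$$\mathcal J(w)=D(w\|\omega_v)-(\log b)\,\|w-\omega_v\|^2$$

*does not depend on the vertex $v$. There is $c_b>0$ such that $\mathcal J(w)\ge c_b\inf_uD(w\|\omega_u)$.*

Since $\mathcal J(\omega_u)=0$ for every $u$, the constant $\log b$ is sharp. This is a tree counterpart of the logarithmic Hardy–Littlewood–Sobolev inequality [13,14]. On the sphere the optimizers form a connected family. Here they form a discrete set, which is why the cascade jumps.

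## V. Discussion and Outlook

A regular hierarchy can be traversed without jumps only if it is binary and $\beta$ ranges over a factor of order at least $K^{\kappa_*}$. This order is attained. Smooth profiles compress the cascade into a bounded ratio of temperatures, and in the setting of Theorem 3 the result is a staircase of first-order transitions with extensive metastability.

The lower bound is a property of tree-structured correlations and does not hold for general Gram matrices. For the $2^L$ patterns $(\pm c_1,\dots,\pm c_L)$, the fixed-point equations decouple into $x_l=c_l\tanh(\beta c_lx_l)$. They have supercritical pitchforks at $\beta=c_l^{-2}$, which may be arbitrarily close together. Irregular trees, biases and random perturbations of the overlaps are not treated here. It would be interesting to know which geometric property of a pattern set decides between the two behaviors.

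## References

1. H. Ramsauer et al., *Hopfield networks is all you need*, arXiv:2008.02217.
2. L. Ambrogioni, *In search of dispersed memories: generative diffusion models are associative memory networks*, arXiv:2309.17290.
3. O. Karin, *EnhancerNet: a predictive model of cell identity dynamics through enhancer selection*, Development **151** (2024).
4. V. M. Schimmenti and M. Ciarchi, *A bifurcation theory for the equilibria of modern Hopfield networks*, arXiv:2609.07757.
5. H. Gutfreund, Phys. Rev. A **37**, 570 (1988).
6. A. Cowsik and A. Sriram, *Hierarchical prototype emergence in modern Hopfield models*, arXiv:2609.12079.
7. M. Heydenreich, C. Hirsch and M. Löwe, *A mathematical analysis of hierarchical Hopfield models*, arXiv:2604.25470.
8. R. S. Ellis and K. Wang, Stochastic Process. Appl. **35**, 59 (1990).
9. M. Costeniuc, R. S. Ellis and H. Touchette, J. Math. Phys. **46**, 063301 (2005).
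10. A. E. Parker, A. G. Dimitrov and T. Gedeon, IEEE Trans. Inf. Theory **56**, 901 (2010).
11. C. P. Bean and D. S. Rodbell, Phys. Rev. **126**, 104 (1962).
12. R. Peierls, Proc. Phys. Soc. **52**, 34 (1940).
13. E. Carlen and M. Loss, Geom. Funct. Anal. **2**, 90 (1992).
14. W. Beckner, Ann. of Math. **138**, 213 (1993).
15. M. G. Crandall and P. H. Rabinowitz, Arch. Rational Mech. Anal. **58**, 207 (1975).
16. D. S. Mitrinović, *Analytic Inequalities* (Springer, 1970).

---

# Supplementary Information

## I. Fixed points in mass variables

Put $z=\beta w$. Attractors are the local maximizers of

$$\Psi(z)=\tfrac12z^\top Gz-\sum_\mu z_\mu\log z_\mu\qquad\text{on }\ \sum_\mu z_\mu=\beta .$$

They have positive entries, because the entropy has infinite slope at the boundary. They satisfy $\log z=Gz+\text{const}$, and $\operatorname{diag}(1/z)-G$ is positive semidefinite on vectors of sum zero.

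For a block $B$ of level $l\ge1$, set

$$G^B=G_{BB}-q_{l-1}\mathbf 1\mathbf 1^\top,\qquad \Gamma_B=\operatorname{diag}(1/z_B)-G^B .$$

The entries of $G^B$ are positive. Call $B$ *dilute* if $\Gamma_B$ is positive semidefinite, and *condensed* otherwise. Three facts hold at any attractor.

**(a) If $B$ is condensed, each sibling $B'$ has $\Gamma_{B'}$ positive definite.** By Perron–Frobenius, the lowest eigenvectors $v,v'$ of $\Gamma_B,\Gamma_{B'}$ can be normalized to have sum one. Testing stability on $v-v'$ gives $v^\top\Gamma_Bv+v'^\top\Gamma_{B'}v'\ge0$.

**(b) Dilute blocks are uniform, and dilute siblings have equal mass.** We use the standard argument that a stable solution of a convex positive problem is the least solution; compare Ref. [15]. We have $\log z_B=G^Bz_B+\nu\mathbf 1$, with the same $\nu$ for siblings. Let $\tilde z$ be another solution of this equation, and let $v=(z_B-\tilde z)_+$. Wherever $v_\mu>0$,

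$$v_\mu/z_\mu<\log(z_\mu/\tilde z_\mu)\le(G^Bv)_\mu .$$

So $v\neq0$ would give $v^\top\Gamma_Bv<0$. Hence $z_B$ is the least solution, which is unique and invariant under the symmetries of $B$.

**(c) Proper sub-blocks of a dilute block have positive definite $\Gamma$.** For a uniform block of level $l$ and mass $y$, the lowest eigenvalue of $\Gamma_B$ is $N_l(1/y-a_l)$. Now use $a_{l+1}/b_{l+1}<a_l$.

The condensed blocks therefore form a chain $B_1\supset\dots\supset B_n$ below the full set $B_0$. We call $n\ge0$ the *depth*. It is the least $n$ for which $z$ is constant on every block of level $n$. Let $m_l$ be the mass of $B_l$, so $m_0=\beta$, and let $y_l$ be the mass of each sibling of $B_l$. Then

$$a_ly_l<1\ \ (1\le l\le n),\qquad a_nm_n>1\ \ (n\ge1),\qquad a_{n+1}m_n\le b_{n+1}\ \ (n<L).\tag{S1}$$

In a binary hierarchy, $\frac12z^\top Gz$ equals a function of $\beta$ plus the sum of $a_ld^2/4$ over all pairs of siblings, where $l$ is their level and $d$ their mass difference. On states of the form just described, with $y_l=m_{l-1}-m_l$, this gives

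$$\Psi=\text{const}+\sum_{l=1}^n\Big[\frac{a_l}4(m_l-y_l)^2-y_l\log\frac{y_l}{N_l}\Big]-m_n\log\frac{m_n}{N_n}.\tag{S2}$$

With $P_l=y_le^{a_l(m_l-y_l)}$, stationarity in $m_1,\dots,m_n$ reads

$$P_n=m_n,\qquad P_{l-1}=2\sqrt{P_ly_l}\quad(2\le l\le n).\tag{S3}$$

Thus the masses obey (1) and the first two components of (2). An attractor is determined up to symmetry by $n$ and $m_n$.

## II. Proof of Theorem 1

### A. Necessity

Consider a continuous cascade. For small $\beta$ all blocks are dilute, and by (S1) the depth is $L$ for large $\beta$. Thus $0<\beta_l<\infty$.

Being condensed is an open condition, so at $\beta_{n+1}$ the depth is at most $n$. This state is also a limit of states with a condensed block of level $n+1$, so some block of that level has singular $\Gamma$. By (c), the depth is exactly $n$ and

$$a_{n+1}m_n=b_{n+1}.\tag{S4}$$

Perturb the masses of the children of $B_n$ by $\epsilon t_i$, where $\sum t_i=0$, keeping each child uniform. By (S4) the quadratic term of $\Psi$ vanishes. The cubic term is a positive multiple of $\epsilon^3\sum t_i^3$, and it can be made positive if $b_{n+1}\ge3$. Hence all $b_l=2$. We also obtain

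$$\beta_1=2/a_1,\qquad \beta_L\ge2/a_L .\tag{S5}$$

Now let $n\ge1$. Giving the children of $B_n$ a mass difference $d$ adds to (S2) the terms

$$\frac{a_{n+1}d^2}{4}-\frac{d^2}{2m_n}-\frac{d^4}{12m_n^3}+O(d^6).$$

Take $d^2=3m_n\epsilon$ with $\epsilon>0$, and move each $m_l$ by $\epsilon u_l$, where $u_0=0$ and $u_n=1$. By (S4), $\Psi$ changes by $-\frac12\epsilon^2Q(u)+O(\epsilon^3)$, where

$$Q(u)=\sum_{l=1}^n\Big[\frac{(u_{l-1}-u_l)^2}{y_l}-\frac{a_l}2(2u_l-u_{l-1})^2\Big]-s_nu_n^2,\qquad s_n=\frac1{2m_n}=\frac{a_{n+1}}4 .$$

By homogeneity and continuity, $Q$ must be positive semidefinite.

Eliminate $u_n,u_{n-1},\dots$ by completing squares. Suppose the current last term is $-s_lu_l^2$, and put $\theta_l=(s_l+2a_l)y_l$. The coefficient of $u_l^2$ is $(1-\theta_l)/y_l$. The coefficient of $2u_lu_{l-1}$ is $-(1-a_ly_l)/y_l$, which is nonzero by (S1). So $\theta_l<1$ if $l\ge2$, and $\theta_1\le1$. Eliminating $u_l$ leaves $-s_{l-1}u_{l-1}^2$, with

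$$s_{l-1}=\frac{(1-a_ly_l)^2}{y_l(1-\theta_l)}-\frac1{y_l}+\frac{a_l}2=s_l+\frac{a_l}2+\frac{(s_l+a_l)^2y_l}{1-\theta_l}.$$

This is the third component of (2), so condition 2 holds.

### B. Sufficiency

We show that the solutions of (S1) and (S3) form a single curve along which $\beta$ strictly increases. Depth zero covers $0<\beta\le2/a_1$.

For depth $n+1$, rescale so that $a_{n+1}=2$, and put $u=m_{n+1}-y_{n+1}>0$. Equation (S3) gives

$$m_{n+1}=\frac{ue^u}{2\sinh u},\qquad m_n=u\coth u,\qquad P_n=\frac u{\sinh u}.$$

Both masses increase with $u$. As $u\to0$ we recover the last state of depth $n$, with $m_n=P_n=1$. The segment ends when $m_{n+1}=2/a_{n+2}$, and it is unbounded if $n+1=L$. It remains to show that the outer roots $y_l$ exist and that $m_0$ increases. This is immediate for $n=0$.

Let $n\ge1$. A superscript $0$ denotes the values in condition 2, which correspond to $u=0$. Let $\tau_l$ be the amount by which $\log P_l-a_lm_l$ has decreased since $u=0$. Put $t_l=d\tau_l/dm_l$ and $t_l^0=s_l^0+a_l$. We prove by downward induction on $l$ that

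$$dm_l/du>0,\qquad 0<t_l\le t_l^0e^{\tau_l}.\tag{S6}$$

For $l=n$, differentiation gives $t_n-a_n=(m_n-1)/(m_n-P_n^2)$. Lazarević's inequality $\cosh u<(\sinh u/u)^3$ [16] says that $P_n^2<1/m_n$. Hence

$$0<t_n-a_n<\frac{m_n}{m_n+1}<\frac{m_n}2,$$

and so $t_n\le m_nt_n^0$. Since $a_n>1$, we also have $\tau_n\ge m_n-1\ge\log m_n$. This proves (S6) for $l=n$.

Assume (S6) at level $l$. By (1), $\log y_l-a_ly_l$ must decrease by $\tau_l>0$. So the root $y_l$ exists and $y_l<y_l^0e^{-\tau_l}$. With $g_l=y_l/(1-a_ly_l)$, we have $dy_l/d\tau_l=-g_l$ and $g_l<g_l^0e^{-\tau_l}$. Therefore

$$\frac{dm_{l-1}}{d\tau_l}=\frac1{t_l}-g_l>e^{-\tau_l}\Big(\frac1{t_l^0}-g_l^0\Big)=\frac{e^{-\tau_l}(1-\theta_l^0)}{t_l^0(1-a_ly_l^0)}\ge0 .$$

For $l\ge2$, (S3) gives $\log P_{l-1}-\frac12a_lm_{l-1}=\log(2y_l)-a_ly_l$. It follows that

$$\tau_{l-1}=\tau_l+\Delta_{l-1}(m_{l-1}-m_{l-1}^0)\ge\tau_l,\qquad t_{l-1}=\Big(\frac1{t_l}-g_l\Big)^{-1}+\Delta_{l-1}.$$

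By (2), the second formula also holds for the values with superscript $0$. Thus $t_{l-1}\le t_{l-1}^0e^{\tau_l}$, which completes the induction.

Consequently $\beta=m_0$ increases strictly from $0$ to $\infty$ along the concatenated segments. At each $\beta$ there is one candidate attractor up to symmetry. A ground state exists, so it is this candidate. Fixing one nested sequence of blocks gives a continuous cascade. ∎

## III. Proof of Theorem 2

From here on the index $j=0,1,\dots$ counts applications of (2). The map is covariant under $(m,P,y,a,s)\mapsto(cm,cP,cy,a/c,s/c)$, so all orbits may be started at $(m_0,P_0,s_0)=(1,1,\frac12)$.

### A. The self-similar orbit

Let $\rho\in[1.07,1.09]$, $A_j=2\rho^{j+1}$ and $\alpha_j=A_jy_j$. Three steps of (1)–(2) give the following rounded values.

| $\rho$ | $y_0$ | $\theta_0$ | $s_1$ | $y_1$ | $\theta_1$ | $s_2$ | $y_2$ | $\theta_2$ |
|---|---|---|---|---|---|---|---|---|
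| 1.07 | 0.16887 | 0.8072 | 7.67 | 0.0657 | 0.806 | 42.4 | 0.0239 | 1.13 |
| 1.09 | 0.16034 | 0.7793 | 6.81 | 0.0584 | 0.675 | 23.1 | 0.0194 | 0.55 |

We have $A_0=f(y_0)$, where $f(y)=\log(1/y)/(1-y)$ is decreasing. The quantity $\theta_0=y_0/2+2y_0f(y_0)$ is increasing in $y_0$. Next, $y_1$ is the least root of

$$y=2\sqrt{y_0}\,e^{-A_1(1+y_0-y)}.$$

For $y<1$ the right side decreases with $A_1$, and it increases with $y_0$ because $y_0<1/(2A_1)$. So $y_0$, $\theta_0$ and $y_1$ all decrease with $\rho$. Substituting the endpoint values in (2) gives, on the whole interval,

$$0.1603\le y_0\le0.169,\quad 0.0583\le y_1\le0.066,\quad \theta_0\ge0.779,\quad s_1\ge6.6,\quad\theta_1\ge0.65 .\tag{S7}$$

If $\theta_1<1$, it also gives $s_2\ge20.8>8A_2$.

The equation for $y=y_{j+1}$ is

$$y=2y_j\exp\big[\tfrac12A_j(m_j-y_j)-\rho A_j(m_j+y_j-y)\big].$$

For $y\le y_j$, its right side is at most $2y_je^{-(\rho-1/2)A_jm_j}$. By (S7), $(\rho-\frac12)A_jm_j$ exceeds $1.51$ for $j=1$ and $1.70$ for $j\ge2$. Hence all roots exist, and

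$$y_2\le0.45\,y_1,\qquad y_{j+1}\le0.37\,y_j\ \ (j\ge2),\qquad\alpha_1\le0.16,\qquad\alpha_j\le0.08\ \ (j\ge2).\tag{S8}$$

For $j\ge2$ and $\theta_j<1$, equation (2) now gives

$$\theta_{j+1}\le0.37\Big[\theta_j+0.68\,\alpha_j+\frac{(\theta_j-\alpha_j)^2}{1-\theta_j}\Big].$$

The bracket increases with $\theta_j$. At $\theta_j=0.63$ it decreases with $\alpha_j\in[0,0.08]$, and so it is at most $0.63/0.37$. Thus **an orbit that reaches $\theta_j\le0.63$ at some $j\ge2$ survives.** By the table, $1.09$ survives and $1.07$ does not.

The surviving values form a closed subset of $[1.07,1.09]$. Indeed, suppose a limit of surviving values first fails at step $j$. Then $\theta_j\to1$ along the sequence, so $s_{j+1}\to\infty$ while $y_{j+1}$ has a positive limit. This contradicts $\theta_{j+1}<1$.

Let $\rho_*$ be the least surviving value in this interval; we exclude smaller values in Section C. Then $\rho_*>1.07$. Its orbit has $\theta_j\ge0.63$ for all $j\ge2$, since otherwise a slightly smaller $\rho$ would survive. In particular $\rho_*<1.09$.

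On this orbit, $s_j\ge8A_j$ implies $s_jy_j\ge0.8\,\theta_j>\frac12$, and hence $s_{j+1}\ge s_j(1+s_jy_j)\ge1.5\,s_j$. By induction and (S7),

$$\theta_j\ge0.63\ \text{ and }\ s_j\ge8A_j\quad(j\ge2),\qquad s_jy_j>1/e\quad(j\ge1).\tag{S9}$$

### B. Comparison with arbitrary couplings

In this subsection $\rho=\rho_*$. Weakening a coupling strengthens the feedback at that level. It also increases $m$, which depletes the levels further out, so the recursion is not monotone. The next lemma shows that the first effect dominates and is amplified at every step.

**Lemma.** *Let $J\ge1$, $\tilde a_0>1$, and $0<\tilde a_j\le A_j$ for $0\le j\le J$. Suppose the orbit of $(1,1,\frac12)$ under these couplings is defined and has $\tilde\theta_j<1$ for $0\le j\le J$. Then*

$$\log(A_0/\tilde a_0)\le0.4\cdot1.59^{-J}.$$

*Proof.* Tildes refer to the new orbit. We drop the index $j$ and use primes for step $j+1$. Define

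$$\Lambda=\log\frac{\tilde s}s,\quad v=\log\frac{\tilde y}y,\quad\delta=A-\tilde a\ge0,\quad M=A(\tilde m-m),\quad W=M+\log\frac P{\tilde P}.$$

The first two components of (2) give

$$M'=\rho M+\rho A(\tilde y-y),\qquad W'=\tfrac12(W-v)+(\rho-\tfrac12)M+\rho A(\tilde y-y).\tag{S10}$$

Subtracting the two versions of (1), and using $\tilde y-y\ge yv$, gives

$$\delta\,(\tilde m-\tilde y)\le W+(1-\alpha)v.\tag{S11}$$

*Amplification.* Suppose a number $\chi$ satisfies $\chi+v\ge0$ and $\tilde s+c\tilde a\ge e^\chi(s+cA)$ for $c=\frac12,1,2$. We claim that

$$\theta e^{\chi+v}<1,\qquad\Lambda'\ge\chi+E(\theta)(\chi+v),\qquad E(\theta)=\frac{8\theta}{(9-\theta)(1-\theta)}.\tag{S12}$$

The first inequality follows from $\tilde\theta<1$. For the second, put $F=(s+A)^2y/(1-\theta)$. Since $1-\theta e^t\le(1-\theta)e^{-\theta t/(1-\theta)}$,

$$\tilde s'\ge e^\chi\big[(s+A/2)+Fe^{(\chi+v)/(1-\theta)}\big].$$

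The inequality $9(s+A)^2\ge8(s+2A)(s+A/2)$ gives $F/s'\ge8\theta/(9-\theta)$. The weighted arithmetic–geometric mean inequality then proves (S12). By (S7) and (S9), $E(\theta_j)$ is at least $3.4$ for $j=0$, at least $1.75$ for $j=1$, and at least $1.6$ for $j\ge2$.

*Step 0.* Here $\tilde a=f(\tilde y)$, so $v\ge0$. The condition $\tilde\theta<1$ forces $\tilde y<\frac14$. With $t=\log(1/y)$,

$$-\frac{d\log f}{d\log y}=\frac1t-\frac1{e^t-1}.$$

This decreases with $t$ and is below $0.4$ at $t=\log4$. Thus

$$\log(A_0/\tilde a_0)\le0.4\,v_0.\tag{S13}$$

Take $\chi=-0.4v_0$ in (S12). The logarithmic mean is at most the arithmetic mean, so $M_1\le A_1(\tilde y_0+y_0)v_0/2\le v_0/2$. Also $W_1=M_1-v_0/2$. We obtain

$$\Lambda_1\ge1.64\,v_0,\qquad M_1\le0.31\,\Lambda_1,\qquad W_1\le0 .$$

*Estimates for $j\ge1$.* Suppose $\Lambda\ge0$. Since $\tilde s\tilde y<1$, (S7) and (S9) give

$$v+\Lambda\le1,\qquad\tilde m-\tilde y\ge1.16-1/6.6>1 .$$

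If $\delta\le1$, then $\tilde a\ge Ae^{-0.6\delta}$, because $A\ge2.28$. For $c\le2$ and any $h\ge2A/(s+2A)$, the weighted mean inequality then gives

$$\tilde s+c\tilde a\ge(s+cA)\,e^{(1-h)\Lambda-0.6h\delta}.$$

In both cases below, $v>0$ implies $\chi+v\ge0.74v$. Then (S12) and $\theta\ge0.63$ give $v<\log2$, so $\tilde y-y\le yv/\log2$. For either sign of $v$, therefore,

$$\rho A(\tilde y-y)\le1.6\,\alpha\,v_+ .\tag{S14}$$

*Step 1.* Since $W\le0$, (S11) gives $0\le\delta\le v\le1$. Take $h=0.42$ and $\chi=0.58\Lambda-0.252v$. Equations (S10), (S12) and (S14) give

$$\Lambda'\ge1.59\Lambda+1.05v,\qquad M'\le0.34\Lambda+0.256v,\qquad W'\le0.19\Lambda .$$

Hence the following holds at $j=2$:

$$\Lambda\ge0,\qquad M\le0.25\,\Lambda,\qquad W\le0.275\,\Lambda.\tag{S15}$$

*Steps $j\ge2$.* Assume (S15) and put $\hat v=v+0.3\Lambda$. Since $\alpha\le0.08$, (S11) gives $\delta\le(1-\alpha)\hat v$, so $0\le\delta\le\hat v\le1$. Take $h=0.2$ and $\chi=0.8\Lambda-0.12\hat v$. Then $\chi+v=0.5\Lambda+0.88\hat v$, and

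$$\Lambda'\ge1.6\Lambda+1.28\hat v,\qquad M'\le0.2725\Lambda+0.128\hat v,\qquad W'\le0.435\Lambda .$$

So (S15) is preserved.

We conclude that $\Lambda_J\ge1.59^Jv_0$. At step $J$ we have $\chi+v\ge\Lambda_J/2$, so (S12) gives $\Lambda_J<2\log(1/0.63)<1$. The lemma now follows from (S13). ∎

### C. Conclusion

The lemma with $J\to\infty$ shows that no $\rho\in[1,\rho_*)$ survives. So $\rho_*$ is the constant defined in the main text.

*Part (i).* By Theorem 1 the hierarchy is binary, so $K^{\kappa_*}=\rho_*^L$. Put $c_l=a_l\rho_*^l$ and $C_n=\max_{l\le n}c_l$. Since $a_{l+1}<2a_l$, we have $C_n\le2.18^2c_1$ for $n\le3$.

Let $3\le n<L$, and suppose $c_{n+1}>C_n$. The rescaled couplings in condition 2 of Theorem 1 are

$$\tilde a_j=\frac{2a_{n-j}}{a_{n+1}}=A_j\,\frac{c_{n-j}}{c_{n+1}}\le A_j ,$$

and $\tilde a_0>1$. The lemma applies with $J=n-2$ and gives $c_{n+1}\le c_n\exp(0.4\cdot1.59^{2-n})$. Multiplying over $n$,

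$$C_L\le2.18^2\,e^{0.4/0.59}\,c_1<9.6\,c_1 .$$

Hence $a_1/a_L\ge\rho_*^{L-1}/9.6\ge K^{\kappa_*}/11$. By (S5), $\beta_L/\beta_1\ge a_1/a_L$.

*Part (ii).* Since $\rho_*$ survives, Theorem 1 gives a continuous cascade of ground states. At $\beta_L$ its masses are those of the self-similar orbit multiplied by $2/a_L$. By (S7) and (S8),

$$\frac{\beta_L}{\beta_1}\le\rho_*^{L-1}\Big(1+\sum_{j\ge0}y_j\Big)\le1.283\,\rho_*^{L-1}\le1.2\,K^{\kappa_*}.\qquad∎$$

## IV. Proof of Proposition 4

*Independence of the root.* Let $u,v$ be adjacent, and let $X$ be the set of ends on the side of $v$. The density $d\omega_v/d\omega_u$ equals $b$ on $X$ and $1/b$ elsewhere. Hence

$$D(w\|\omega_u)-D(w\|\omega_v)=(2w(X)-1)\log b .$$

The measure $\omega_v-\omega_u$ has mass $\pm(b-1)/(b+1)$ on the two sides of $uv$, and this mass splits equally thereafter. For any $f$ of total mass zero, summing over edges by their distance from $uv$ gives

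$$\langle\omega_v-\omega_u,f\rangle=\frac{b-1}{b+1}\Big(1+2\sum_{i\ge1}b^{-i}\Big)f(X)=f(X).$$

Taking $f=2w-\omega_u-\omega_v$ yields $\|w-\omega_u\|^2-\|w-\omega_v\|^2=2w(X)-1$. So $\mathcal J$ is the same at $u$ and $v$.

*The inequality.* Root the tree at a vertex $v$ all of whose branches have $w$-mass at most $\frac12$. To find one, step into a branch of mass greater than $\frac12$ for as long as there is one. This walk never backtracks, and it stops because the mass eventually splits equally.

For a vertex $x$, let $m_x$ be the mass beyond $x$, with $m_v=1$. Let $p_x$ be the conditional distribution on its forward branches, and let $\bar p$ denote the uniform distribution on the same branches. With $A=b\log b/(b-1)$,

$$D(w\|\omega_v)=\sum_xm_xD(p_x\|\bar p),\qquad(\log b)\|w-\omega_v\|^2=A\sum_xm_x^2|p_x-\bar p|^2.\tag{S16}$$

The first identity is the chain rule. For the second, the sum of $(w-\omega_v)(e)^2$ over the forward edges of $x$ equals $m_x^2|p_x-\bar p|^2$, plus $1/b$ times the square on the incoming edge if $x\neq v$. Summing over $x$ gives the identity.

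We use the known solution of the Curie–Weiss–Potts model at its critical point [8,9]. For probability vectors on $b+1\ge3$ states, it says that

$$D(p\|\bar p)\ge A\,|p-\bar p|^2.\tag{S17}$$

Equality holds only at $\bar p$ and at the permutations of $\big(\frac b{b+1},\frac1{b(b+1)},\dots,\frac1{b(b+1)}\big)$.

For $x\ne v$, apply (S17) to $\big(\frac1{b+1},\frac b{b+1}p_x\big)$. This gives $A|p_x-\bar p|^2\le\frac{b+1}bD(p_x\|\bar p)$. Since $m_x\le\frac12$,

$$Am_x^2|p_x-\bar p|^2\le\tfrac34\,m_xD(p_x\|\bar p).$$

At the root, $p_v$ lies in the compact set where all entries are at most $\frac12$. On this set the ratio $A|p-\bar p|^2/D(p\|\bar p)$ is less than one for $p\ne\bar p$. Its limit at $\bar p$ is $2b\log b/(b^2-1)<1$. So its supremum is less than one, and (S16) gives $\mathcal J(w)\ge c_bD(w\|\omega_v)$. ∎

## V. Proof of Theorem 3

Constants $c,C>0$ depend only on $b$, $q$ and $\eta$.

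### A. Reduction to the tree functional

Let $o$ be the root of the hierarchy, and fix an end $\infty$ above it. This assigns an integer level to every vertex of the infinite tree. Extend a weight vector $w$ to the ends by splitting its mass equally below level $L$. Let $S_l(w)$ be the sum of the squared masses of the blocks of level $l$.

A block of level $l\ge1$ below $o$ has $\omega_o$-mass $b^{1-l}/(b+1)$. Evaluating $\mathcal J$ at $o$ therefore gives

$$\mathcal J(w)=\text{const}-H(w)-(\log b)\sum_{l\ge1}S_l(w),$$

where $S_l=b^{L-l}S_L$ for $l>L$. On the other hand, $\beta\Phi_\beta=\text{const}+H+\frac12\sum_{l=1}^L\beta\Delta_lS_l$. Put $\epsilon_l=\beta\Delta_l/2-\log b$. Then $\beta\Phi_\beta=\text{const}-\mathcal E$, where

$$\mathcal E=\mathcal J+\frac{\log b}{b-1}S_L+\sum_{l=1}^L\big[(\epsilon_l)_+(1-S_l)+(-\epsilon_l)_+S_l\big].\tag{S18}$$

Every term is nonnegative. The sequence $\epsilon_l$ decreases and has the sign of $x-l$ when $|l-x|>1$. It satisfies

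$$c\,(|l-x|-1)\le L|\epsilon_l|\le C\,(|l-x|+1).$$

For bounded $|l-x|$ we have $L\epsilon_l=\gamma\,(x+\frac12-l)+o(1)$, where $\gamma=-(\log b)\,q''(x/L)/q'(x/L)\in[c,C]$.

Let $v$ have level $k$. Draw two independent ends $\zeta,\zeta'$ from $\omega_v$, and let $k+Z$ be the level of their deepest common block. Put $\sigma(i)=\Pr(Z\ge i)$, so that $S_l(\omega_v)=\sigma(l-k)$.

Write $(\zeta|\zeta')$ for the number of edges shared by the rays from $v$ to $\zeta$ and $\zeta'$. Then

$$Z=(\zeta|\zeta')-(\zeta|\infty)-(\zeta'|\infty).$$

Each of the three terms is at least $i\ge1$ with probability $b^{1-i}/(b+1)$, and so has mean $b/(b^2-1)$. Thus $Z$ has exponential tails and $\mathbb EZ=-b/(b^2-1)$. The function $j$ in (3) is $(\zeta|\infty)$.

### B. Ground states

Let $\hat\omega_v$ be $\omega_v$ conditioned to lie below $o$. For $\eta L/2\le k\le(1-\eta/2)L$, this is a weight vector. Its distance from $\omega_v$, and the first two terms of (S18) at $\hat\omega_v$, are exponentially small in $L$. For bounded $|k-x|$, dominated convergence gives

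$$L\,\mathcal E(\hat\omega_v)=\gamma\,U(k)+o(1),$$

$$U(k)=\sum_{l\in\mathbb Z}\Big[(x+\tfrac12-l)_+\big(1-\sigma(l-k)\big)+(l-\tfrac12-x)_+\,\sigma(l-k)\Big].$$

A ground state $w$ therefore has $\mathcal E(w)\le C/L$. By Proposition 4, $D(w\|\omega_v)\le C/L$ for some vertex $v$, of level $k$ say. By Pinsker's inequality, $v$ lies below $o$, and $S_l(w)=\sigma(l-k)+O(L^{-1/2})$ uniformly in $l$.

We have $0<\sigma(0)<1$. If $|k-x|\ge R$ for a large constant $R$, the levels between $x$ and $k$ therefore contribute at least $cR^2/L$ to (S18). Hence $|k-x|\le C$, and $v$ is a block.

Keep only the terms of (S18) with $|l-x|\le R$, and let $R\to\infty$ after $L$. This gives $L\mathcal E(w)\ge\gamma U(k)-o(1)$. Comparing with the trial states at the adjacent levels shows that $U(k)\le U(k\pm1)+o(1)$. Moreover,

$$U(k+1)-U(k)=\sum_l(l-\tfrac12-x)\Pr(Z=l-k-1)=k+\tfrac12-x-\frac b{b^2-1}.$$

This gives the stated location of $k$.

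By (3),

$$H(w)=(L-k)\log b+\log\frac{b+1}b+2(\log b)\,\mathbb E_wj-D(w\|\omega_v).$$

Since $j$ has exponential tails under $\omega_v$, the Gibbs variational inequality gives, for all sufficiently small $\lambda>0$,

$$\Big|\mathbb E_wj-\frac b{b^2-1}\Big|\le\frac{D(w\|\omega_v)}\lambda+C\lambda.\tag{S19}$$

Taking $\lambda=L^{-1/2}$ completes the proof of (i).

### C. Metastable states

Distinct harmonic measures are at least $(b-1)/(b+1)$ apart in total variation. By Pinsker's inequality, we may take $r\le1$ so small that $D(w\|\omega_v)=r$ implies $D(w\|\omega_u)\ge r$ for every $u$. Then $\mathcal J\ge c_br$ wherever $D(w\|\omega_v)=r$.

Let $v$ have level $k$, with $|k-x|\le\varepsilon L$ and $\varepsilon<\eta/2$. Up to an additive constant, $\mathcal E$ equals

$$\mathcal E_k=\mathcal J+\frac{\log b}{b-1}S_L+\sum_{l=1}^k\epsilon_l(1-S_l)-\sum_{l=k+1}^L\epsilon_lS_l .$$

The exponential tails of $Z$ give $\mathcal E_k(\hat\omega_v)\le C(\varepsilon+1/L)$.

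On the compact set $\{w:D(w\|\omega_v)\le r\}$, inequality (S19) and $\mathcal J\ge0$ give

$$\sum_{l\le k}(1-S_l)\le2\,\mathbb E_wj\le C,\qquad\sum_{l>k}S_l\le2\|w-\omega_v\|^2+2\sum_{i\ge1}\sigma(i)\le C .$$

Since $\epsilon_l$ decreases, on this set

$$\mathcal E_k\ge\mathcal J-C|\epsilon_k|\ge\mathcal J-C(\varepsilon+1/L).$$

For small $\varepsilon$ and large $L$, every $w$ with $D(w\|\omega_v)=r$ therefore has $\mathcal E_k(w)>\mathcal E_k(\hat\omega_v)$. The minimum of $\mathcal E_k$ on the compact set is thus attained where $D(w\|\omega_v)<r$. This region is open in the simplex, so the minimizer is an attractor. ∎
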